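# Exact Soft Covering for Remote Coordination and Perfect Secrecy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random codebook of rate above $I(X;Z)$ makes the output of a discrete memoryless channel nearly i.i.d. We ask when the transmitter can make it exactly i.i.d. by replacing its codeword with vanishing probability. For every such channel and every input distribution, we give a single-letter rate above which this is possible. Below that rate it is impossible for any transmitter that selects among subexponentially many random codewords and samples from a fixed source of valid inputs. For perfect secrecy at small positive message rates, we determine the threshold of random codebooks with no restriction on the replacement. The first result gives an inner bound for exact remote coordination with reliable communication. This bound is tight when the legitimate channel is noiseless and the observer's possible output distributions form a simplex.

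## I. Introduction

Cervia, Oechtering and Skoglund [1] formulated a remote version of the coordination problem of [2]. An encoder sends a message to a decoder and must also impose a prescribed distribution on a third party, Eve, who listens through a noisy channel $W$. One of their motivations is perfect secrecy, that is, independence between the message and Eve's observation. Their criterion, however, only asks for a vanishing total variation distance. Here we ask for equality.

Approximate control rests on the soft-covering lemma [3], [4]: a random codebook of rate above $I(X;Z)$ nearly reproduces the i.i.d. output. If a cooperating terminal produced the output, the remaining error could be removed by occasionally drawing from a residual distribution. Eve does not cooperate. Any correction has to enter at the channel input as a nonnegative measure, and inverting $n$ uses of the channel can magnify an error exponentially.

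We determine the rate at which such a correction becomes possible.

- **Exact soft covering.** For every channel and input distribution, a finite-dimensional optimization gives a rate $\Psi$ above which an i.i.d. codebook can be corrected to produce exactly the i.i.d. output. Below $\Psi$, every correction by selection among subexponentially many candidates must discard almost all codewords. Under a checkable condition on the optimizer, no correction of any kind has vanishing cost (Theorem 1).
- **Exact remote coordination.** This yields a single-letter inner bound for the exact version of the problem in [1] (Theorem 2). It is optimal among all codes when the legitimate channel is noiseless and Eve's possible output distributions form a simplex (Proposition 2).
- **Perfect secrecy.** If the codebooks of different messages only need to produce the same output, the threshold for i.i.d. codebooks is a second single-letter rate $\Phi$, given by complex interpolation. This holds for every channel and for arbitrary corrections, at small positive message rates (Theorem 3).

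Section II fixes the notation and Section III gives the model and the results. Sections IV and V contain the achievability and converse proofs.

## II. Notation

Alphabets are finite and logarithms are natural. Boldface letters are sequences of length $n$. We write $\mu(f)=\sum_x\mu(x)f(x)$ and $\mathbb V(\mu,\nu)=\frac12\|\mu-\nu\|_1$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Constants never depend on $n$.

Eve's channel is $W$, its matrix has rank $r$, and $W_b=W(\cdot|b)$. The output of $n$ channel uses under a signed input measure $\mu$ is $W^n\mu$.

Let $\mathcal L\subseteq\mathbb R^{\mathcal X}$ be the span of the functions $b\mapsto W(z|b)$, $z\in\mathcal Z$. It contains the constants. Let $\mathcal L_n=\mathcal L^{\otimes n}$, a space of functions on $\mathcal X^n$. Then
$$W^n\mu=W^n\nu\iff \mu(f)=\nu(f)\ \text{ for all } f\in\mathcal L_n. \tag{1}$$

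For an input distribution $P$ with support $\mathcal A$, let $\Lambda(P)$ be the set of distributions $\lambda$ on $\mathcal X$ with $W\lambda=WP$. An *array* is a function $g$ on $\mathcal A\times\mathcal X$ whose rows $g(a,\cdot)$ lie in $\mathcal L$. A *complex array* has rows in $\mathcal L+i\mathcal L$.

## III. System Model and Main Results

### A. System Model

The message $M^n$ is i.i.d. with a fully supported distribution $P_M$, and its rate is $R_M=H(M)$. Uniform $P_M$ is the case of [1]. The encoder and decoder share an independent uniform variable $C$ with $\lceil e^{nR_C}\rceil$ values, unknown to Eve. A stochastic encoder maps $(M^n,C)$ to the input $X^n$ of a memoryless channel $\bar P_{YZ|X}$, with $\bar P_{Z|X}=W$. The decoder computes $\hat M^n$ from $(Y^n,C)$.

**Definition 1.** The triple $(\bar P_{Z|M},R_M,R_C)$ is *exactly achievable* if there are codes with $\mathbb P\{\hat M^n\ne M^n\}\to0$ and
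$$P_{Z^n|M^n=\mathbf m}=\bigotimes_{i=1}^n\bar P_{Z|M=m_i}\qquad\text{for every }\mathbf m .$$

The underlying covering problem is as follows. A *random codebook* of rate $R>0$ consists of $N=\lceil e^{nR}\rceil$ independent words $\mathbf X_1,\dots,\mathbf X_N$ drawn from $P^{\otimes n}$. Let $\hat\mu$ be their empirical distribution.

**Definition 2.** An input distribution $\mu$ is *valid* if $W^n\mu=(WP)^{\otimes n}$. A *repair* of the codebook is a valid $\mu$, which may depend on the codebook. Its *cost* is $\mathbb V(\mu,\hat\mu)$. Given $\beta\ge1$ and a valid $\lambda_n$ fixed before the codebook is drawn, a repair is a *$(\beta,\lambda_n)$-selection* if
$$\mu\le\beta(\hat\mu+\lambda_n).$$

By maximal coupling, the cost is the probability with which the transmitter replaces its codeword. Suppose a transmitter draws at most $\beta$ candidates, each from $\hat\mu$ or $\lambda_n$, and sends one of them by any rule. Then its input distribution satisfies the selection inequality, by the union bound.

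### B. Main Results

#### 1) General case

For an array $g$ and $1\le p\le2$, define
$$\|g\|_p=\max_{\lambda\in\Lambda(P)}\ \sum_{b\in\mathcal X}\lambda(b)\Big(\sum_{a\in\mathcal A}P(a)\,|g(a,b)|^p\Big)^{1/p},$$
$$\Psi(P)=\max_{1\le p\le2}\ \max_{\|g\|_p\le1}\ p\sum_{a\in\mathcal A}P(a)\log|g(a,a)|. \tag{2}$$
The maximum is attained, because the columns that enter the formula are bounded. By changing the signs of rows we may take the diagonal positive. For each $p$, the inner problem is then a concave program in at most $r|\mathcal X|$ variables.

**Theorem 1 (Exact soft covering).** *Fix $W$, $P$ and $R$. In each case below there is a constant $c>0$ for which the statement holds.*

1. *If $R>\Psi(P)$, then w.h.p. the random codebook has a repair of cost at most $e^{-cn}$. It can be taken to be a $(2,\lambda_n)$-selection, for a suitable sequence $\lambda_n$.*
2. *If $R<\Psi(P)$, then for every sequence of valid $\lambda_n$ and every $\beta_n=e^{o(n)}$, w.h.p. all $(\beta_n,\lambda_n)$-selections have cost at least $1-e^{-cn}$.*
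3. *If $R<\Psi(P)$ and some maximizer in (2) satisfies $|g(a,b)|\le|g(a,a)|$ for all $a,b$, then w.h.p. all repairs have cost at least $c$.*

Write $\Psi(X|S)=\sum_sP_S(s)\Psi(P_{X|S=s})$.

**Theorem 2.** *The triple $(\bar P_{Z|M},R_M,R_C)$, with $R_C\ge0$, is exactly achievable if there is a distribution $P_MP_{UX|M}\bar P_{YZ|X}$ such that $P_{Z|MU}=\bar P_{Z|M}$ and*
$$R_M<I(X;Y),\qquad R_C>R_M-I(X;Y)+\Psi(X|M,U). \tag{3}$$

#### 2) Secrecy constraints

If the target does not depend on $M$, Definition 1 gives $I(M^n;Z^n)=0$. Theorem 2 therefore provides perfect secrecy and an exactly i.i.d. output, without common randomness, whenever
$$R_M<I(X;Y)-\Psi(X|U),\qquad U\text{ independent of }Z. \tag{4}$$

**Remark 1.** The letter-by-letter route to perfect secrecy is to code over an auxiliary $U$ independent of $Z$, at rate $I(U;Y)$. This is a special case of (4): add the mixtures $P_{X|U=u}$ to the input alphabet and take $X=U$, so that $\Psi(X|U)=0$.

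Secrecy alone does not prescribe the common output, and it has its own threshold. For complex arrays put
$$|g|_{(0)}=\max_{a,b}|g(a,b)|,\qquad |g|_{(1)}=\max_b\Big(\sum_aP(a)|g(a,b)|^2\Big)^{1/2}.$$
Let $\mathcal F$ be the set of bounded continuous maps $F$ from the strip $0\le\operatorname{Re}\zeta\le1$ to complex arrays that are analytic in the interior and satisfy
$$|F(it)|_{(0)}\le1,\qquad |F(1+it)|_{(1)}\le1\qquad(t\in\mathbb R).$$
Define
$$\Phi_\theta=\frac2\theta\sup_{F\in\mathcal F}\sum_aP(a)\log|F(\theta)(a,a)|,\qquad \Phi(P)=\inf_{0<\theta<1}\Phi_\theta. \tag{5}$$

**Theorem 3.** *Fix $W$, $P$ and $R$. Give each of $K_n\ge2$ messages an independent random codebook of rate $R$, with empirical distribution $\hat\mu_k$. Let*
$$\delta_n=\min\Big\{\max_k\mathbb V(\mu_k,\hat\mu_k):\ W^n\mu_1=\dots=W^n\mu_{K_n}\Big\},$$
*where the $\mu_k$ range over all input distributions.*

1. *If $R>\Phi(P)$, there is $c>0$ such that $\delta_n\le e^{-cn}$ w.h.p. whenever $K_n\le e^{cn}$.*
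2. *If $R<\Phi(P)$, there is $c>0$ such that $\delta_n\ge c$ w.h.p., even for $K_n=2$.*

### C. Evaluation of the Thresholds

Both thresholds depend on $W$ only through its null space. Further noise at Eve does not lower them if its transition matrix is invertible. Define
$$\lambda^*(a)=\max_{\lambda\in\Lambda(P)}\lambda(a),\qquad \Gamma(P)=\sum_aP(a)\log\frac1{\lambda^*(a)} ,$$
and define $\Gamma(X|S)$ by averaging, as for $\Psi$. Call $W$ *simplicial* if the convex hull of the $W_b$ is a simplex. Every binary-output channel is simplicial.

**Proposition 1.**

1. *We have $I(X;Z)\le\Gamma(P)\le\Psi(P)\le H(P)$ and $\Phi(P)\le\Psi(P)$. If $R<\Gamma(P)$, the least cost of a repair tends to one in probability.*
2. *If $W$ is simplicial, then $\Psi(P)=\Gamma(P)$.*
3. *If $P$ is uniform on $\mathcal X$ and a transitive group of permutations of $\mathcal X$ preserves $\mathcal L$, then $\Psi(P)=\Phi(P)=\log r$. The condition in part 3 of Theorem 1 holds in this case.*
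4. *Suppose $(W_a)_{a\in\mathcal A}$ is a basis for the span of all the $W_b$, and write $W_b=\sum_a\kappa_a(b)W_a$. Then $\Psi(P)<H(P)$ if and only if $\sum_a\kappa_a(b)^2>1$ for some input $b$.*

For $Y=X$, the letter-by-letter scheme achieves $H(X)-H(X|U)$, while (4) gives $H(X)-\Psi(X|U)$ with the same $U$. The second rate is never smaller. It is strictly larger as soon as one $P_{X|U=u}$ meets the criterion in part 4.

**Proposition 2.** *Let $Y=X$ and let $W$ be simplicial. If $(\bar P_{Z|M},R_M,R_C)$ is exactly achievable, then some $P_{X|M}$ with $P_{Z|M}=\bar P_{Z|M}$ satisfies*
$$R_M\le H(X),\qquad R_C\ge R_M-H(X)+\Gamma(X|M).$$
*Conversely, the triple is exactly achievable if $R_C\ge0$ and some such $P_{X|M}$ satisfies both inequalities strictly.*

**Example 1.** On $\mathbb Z_5$, let $W(z|x)=\frac15\big(1+\cos\frac{2\pi(z-x)}5\big)$ and let $P$ be uniform. Approximate soft covering starts at $I(X;Z)\approx0.29$. Exact soft covering starts at $\log3\approx1.10$, even with arbitrary repairs, whereas $H(X)\approx1.61$.

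**Example 2.** Let $\mathcal X=\{\pm1,\pm\epsilon\}$ with $0<\epsilon<1$, and let $Z$ be binary with $W(1|x)=(1+x)/2$. The target is uniform. The decoder sees the sign of the inputs $\pm\epsilon$, and a fair coin for the inputs $\pm1$.

For $P$ uniform on $\{\pm\epsilon\}$ we have $\lambda^*(\pm\epsilon)=1/(1+\epsilon)$. Hence (4) gives every rate below $\log2-\log(1+\epsilon)$. In a letter-by-letter scheme, the constraint $\mathbb E[X|U]=0$ limits the bias of $Y$ given $U$ to $1/(1+\epsilon)$. Such a scheme therefore loses at least the binary entropy of $\epsilon/(2+2\epsilon)$. The ratio of the two losses is unbounded as $\epsilon\to0$.

**Remark 2.** Theorems 1 and 3 concern i.i.d. codebooks, and we do not claim that (3) is optimal in general. We also leave open the general threshold for *arbitrary* repairs to the prescribed i.i.d. output. It lies between $\max\{\Gamma,\Phi\}$ and $\Psi$. It equals $\Psi$ for simplicial channels and under the condition in part 3 of Theorem 1.

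#### Related work

Soft covering originates in [3], [4]. Its error exponents are studied in [5]–[7]. In particular, [7] shows that the expected error of an unmodified random codebook has a finite exponent at every rate, unless the channel is degenerate.

Exact output constraints on wiretap channels were studied by Yu and Tan [8], which is the closest earlier work. Auxiliaries independent of $Z$ are also central to perfect privacy [9], [10]. Perfectly secure steganography [11] prescribes the distribution of the input itself. This corresponds to an injective $W$, for which $\Lambda(P)=\{P\}$ and $\Psi(P)=H(P)$. Selection repairs are modeled on the rejection samplers of [12]. To our knowledge, the thresholds (2) and (5) are new.

Several ideas in the proofs come from elsewhere. Absorbing an approximation error into a rarely used residual distribution is the device behind exact common information [13], [14]. Correcting a sample with a reproducing kernel is familiar in randomized cubature [15]. Lemma 5 follows the principle that powers of a section extend from a subvariety with subexponential loss [16], [17]. The use of Hilbert space norms to analyze tensor powers of normed spaces was suggested by [18].

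## IV. Achievability

The proofs proceed in four steps:

1. A suitably bounded signed kernel is shown to repair a random codebook.
2. Such a kernel is constructed at every rate above $\Psi$.
3. The repair is combined with a channel code.
4. For Theorem 3, an interpolation estimate takes the place of the kernel.

We use the standard bounds of the method of types [19] and three classical results.

**Lemma 1 (Bernstein and Bennett [20, Ch. 2]).** *Let $S$ be a sum of independent centered variables, each bounded in modulus by $s$, with $\operatorname{Var}S\le v$. For $t>0$,*
$$\mathbb P\{|S|>t\}\le2\exp\Big(-\frac{t^2}{2v+2st/3}\Big)\qquad\text{and}\qquad \mathbb P\{|S|>t\}\le2\Big(\frac{ev}{st}\Big)^{t/s}.$$

**Lemma 2 (Gelfand [21, Chs. 10–11]).** *In a commutative unital complex Banach algebra, $\lim_l\|m^l\|^{1/l}=\max_\chi|\chi(m)|$. The maximum is over the unital homomorphisms $\chi$ to $\mathbb C$, and each of these has norm one.*

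For two norms on a finite-dimensional complex space, the *interpolation norm* of a vector at $\theta$ is the infimum of $\sup_t\max\{|F(it)|_{(0)},|F(1+it)|_{(1)}\}$. The infimum is over bounded continuous $F$ on the strip, analytic inside, whose value at $\theta$ is that vector.

**Lemma 3 (Calderón [22], [23, Sec. 4.5]).** *The dual of the interpolation norm at $\theta$ is the interpolation norm at $\theta$ of the two dual norms.*

### A. Achievability Proof of Theorem 1

#### 1) Repairing a codebook with a kernel

Let $P_n$ be a distribution on $\mathcal X^n$. A *kernel of size $D$* for $P_n$ consists of a set $\mathcal T\subseteq\mathcal X^n$, a distribution $\lambda$ with $W^n\lambda=W^nP_n$, and a real function $d(\mathbf x,\mathbf x')$ that vanishes for $\mathbf x\notin\mathcal T$. We require
$$\sum_{\mathbf x'}\lambda(\mathbf x')\,d(\mathbf x,\mathbf x')f(\mathbf x')=f(\mathbf x)\qquad(\mathbf x\in\mathcal T,\ f\in\mathcal L_n), \tag{6}$$
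$$|d|\le D,\qquad \max_{\mathbf x'}\sum_{\mathbf x}P_n(\mathbf x)\,d(\mathbf x,\mathbf x')^2\le D. \tag{7}$$
A tensor product of kernels is a kernel for the product distribution, and the sizes multiply.

**Lemma 4.** *Suppose $P_n$ has a kernel of size $D$. Let $\hat\mu$ be the empirical distribution of $N$ independent samples from $P_n$, and let $0<\varepsilon\le1/2$. With probability at least $1-2|\mathcal X|^ne^{-N\varepsilon^2/(4D)}$, there is a distribution $\mu$ such that*
$$W^n\mu=W^nP_n,\qquad \mathbb V(\mu,\hat\mu)\le\varepsilon+\hat\mu(\mathcal T^c),\qquad \mu\le\hat\mu+P_n+\lambda .$$

*Proof.* Let $\Delta(\mathbf x')=\sum_{\mathbf x}\big(P_n(\mathbf x)-\hat\mu(\mathbf x)\big)d(\mathbf x,\mathbf x')$. By (7), Bernstein's inequality and a union bound, $|\Delta|\le\varepsilon$ everywhere with the stated probability. On that event the measure
$$\mu=\frac{\hat\mu\,\mathbf 1_{\mathcal T}+P_n\mathbf 1_{\mathcal T^c}+(\varepsilon+\Delta)\lambda}{1+\varepsilon}$$
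is nonnegative. By (1) and (6), the signed measure $\Delta\lambda$ has the same output as $(P_n-\hat\mu)\mathbf 1_{\mathcal T}$. Hence $W^n\mu=W^nP_n$, and in particular $\mu$ has mass one. The other two claims follow from $\mu\ge\hat\mu\mathbf 1_{\mathcal T}/(1+\varepsilon)$ and $\varepsilon+\Delta\le1$. ∎

#### 2) Constructing the kernel

The difficulty is to satisfy the exact identity (6) together with both bounds in (7). Truncating a kernel to control its size would destroy (6). Instead, we encode kernels as polynomials, so that (6) prescribes the restriction of a polynomial to a subspace and (7) bounds its coefficients.

**Lemma 5.** *Let $R_1>\Psi(P)$. For all large $n$, the distribution $P^{\otimes n}$ has a kernel of size $e^{nR_1}$ for which $P^{\otimes n}(\mathcal T^c)$ is exponentially small.*

*Proof.* Delete the input letters that have zero mass under every $\lambda\in\Lambda(P)$. This does not change $\Psi$, and we set $d=0$ on sequences containing them. Fix $R_0$ with $\Psi<R_0<R_1$, and put $\eta=(R_0-\Psi)/2$.

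*a) A concave weight.* For a distribution $J$ on $\mathcal A\times\mathcal X$ with second marginal $J_2$, define
$$A(J)=D(J\,\|\,P\times J_2),\qquad E(J)=\min_{\lambda\in\Lambda(P)}D(J_2\|\lambda),$$
$$B_p(J)=\frac{R_0-A(J)}p-E(J),\qquad B(J)=\min_{1\le p\le2}B_p(J).$$
The functions $A$ and $E$ are finite, convex and lower semicontinuous on a simplex, hence continuous. So $B_p$ and $B$ are concave and continuous.

Apply the Gibbs variational formula first to the conditional distribution of $a$ given $b$, and then to $J_2$. For every nonzero complex array $g$, this gives
$$\max_J\Big\{\sum_{a,b}J(a,b)\log|g(a,b)|+B_p(J)\Big\}=\frac{R_0}p+\log\|g\|_p, \tag{8}$$
where $J$ ranges over the distributions supported on the nonzero entries of $g$.

*b) An algebra of polynomials.* Consider complex polynomials in variables $\xi_{ab}$, indexed by $\mathcal A\times\mathcal X$. Give a monomial $\xi^\alpha$ of degree $n\ge1$ the weight $\omega(\alpha)=e^{-nB(\alpha/n)}$, and set $\omega(0)=1$. Concavity of $B$ gives $\omega(\alpha+\alpha')\le\omega(\alpha)\omega(\alpha')$. Therefore the norm
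$$\Big\|\sum_\alpha c_\alpha\xi^\alpha\Big\|=\sum_\alpha|c_\alpha|\,\omega(\alpha)$$
is submultiplicative.

Let $[G]$ be the infimum of $\|G'\|$ over polynomials $G'$ that agree with $G$ on all complex arrays. This is a submultiplicative seminorm. We have $[1]=1$, because zero is an array. Dividing by the null ideal and completing gives a commutative unital Banach algebra.

A homomorphism $\chi$ as in Lemma 2 acts on polynomials by evaluation at the point $g(a,b)=\chi(\xi_{ab})$. It annihilates every linear form that vanishes on complex arrays, so $g$ is a complex array. It also satisfies $|g^\alpha|\le\omega(\alpha)$ for all $\alpha$.

Suppose $g\ne0$. Then $\sum J\log|g|+B(J)\le0$ for all rational $J$ supported on the nonzero entries of $g$, and by continuity for all $J$ with such support. The expression maximized in (8) is concave in $J$ and affine in $1/p$. By the minimax theorem, there is $p\in[1,2]$ with $\|g\|_p\le e^{-R_0/p}$.

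Multiply each row of $g$ by a phase that makes its diagonal entry real, and take real parts. The result is a real array with the same diagonal moduli and no larger $\|\cdot\|_p$. So (2) and homogeneity give
$$\sum_aP(a)\log|g(a,a)|\le\frac{\Psi-R_0}p\le-\eta. \tag{9}$$
The bound by $-\eta$ also holds for $g=0$.

*c) Diagonal monomials have small seminorm.* Let $C_0=\max\{1,\max_a\|\xi_{aa}\|\}$. Choose $\delta\in(0,1/2)$ with $(1-2\delta)\eta/2>2\delta\log C_0$. Then choose $k$ so large that
$$\lceil kP(a)\rceil\le(1+\delta)kP(a)\ \text{ for all } a\in\mathcal A,\qquad C_0^{|\mathcal A|}<e^{k\eta/2}.$$
Put $m=\prod_a\xi_{aa}^{\lceil kP(a)\rceil}$. By (9), every $\chi$ satisfies $|\chi(m)|\le e^{-k\eta}C_0^{|\mathcal A|}<e^{-k\eta/2}$. Lemma 2 gives $[m^l]\le e^{-kl\eta/2}$ for all large $l$.

Let $\mathcal T$ be the set of sequences in $\mathcal A^n$ whose type is at least $(1-\delta)P$ in every coordinate. Its complement has exponentially small probability. For $\mathbf x\in\mathcal T$, the monomial $m_{\mathbf x}=\prod_i\xi_{x_ix_i}$ is divisible by $m^l$ with $l=\lfloor(1-2\delta)n/k\rfloor$. The cofactor has degree at most $2\delta n+k$. Hence, for large $n$ and all $\mathbf x\in\mathcal T$,
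$$[m_{\mathbf x}]\le e^{-kl\eta/2}\,C_0^{2\delta n+k}<1 .$$

So some polynomial $G_{\mathbf x}=\sum c_\alpha\xi^\alpha$ of norm at most one agrees with $m_{\mathbf x}$ on complex arrays. Rows of an array can be rescaled separately. We may therefore keep only the monomials that have the same degree as $m_{\mathbf x}$ in each row. Taking real parts of the coefficients preserves the agreement on real arrays.

The remaining exponents have the form $\alpha=nJ$, where $J$ is a joint type whose first marginal is the type of $\mathbf x$. Their coefficients satisfy
$$|c_{nJ}|\le e^{nB(J)}. \tag{10}$$

*d) From polynomials to a kernel.* For each $n$-type $\pi$ on $\mathcal X$, let $\lambda_\pi\in\Lambda(P)$ minimize $D(\pi\|\lambda)$. Let $\lambda$ be the uniform mixture of the distributions $\lambda_\pi^{\otimes n}$. It is valid and permutation invariant.

Let $\mathcal S_J(\mathbf x)$ be the set of $\mathbf x'$ such that $(\mathbf x,\mathbf x')$ has joint type $J$. For $\mathbf x\in\mathcal T$, define
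$$d(\mathbf x,\mathbf x')=\frac{c_{nJ}}{\lambda(\mathcal S_J(\mathbf x))}\qquad\text{when }\mathbf x'\in\mathcal S_J(\mathbf x).$$

Take $f(\mathbf x')=\prod_ig(x_i,x_i')$ with $g$ a real array. The two sides of (6) are then $G_{\mathbf x}(g)$ and $m_{\mathbf x}(g)$, which are equal. By polarization, these $f$ span the elements of $\mathcal L_n$ that are invariant under the permutations fixing $\mathbf x$. Neither side of (6) changes when $f$ is averaged over those permutations. Thus (6) holds on all of $\mathcal L_n$.

Put $q=|\mathcal X|$. The method of types gives
$$\lambda(\mathcal S_J(\mathbf x))\ge(n+1)^{-q-q^2}e^{-n(A(J)+E(J))}.$$
Combining this with (10) at $p=1$ and at $p=2$, we obtain
$$|d(\mathbf x,\mathbf x')|\le(n+1)^{q+q^2}\exp\Big(n\min\Big\{R_0,\ \frac{R_0+A(J)}2\Big\}\Big).$$
For fixed $\mathbf x'$, the sequences $\mathbf x$ with joint type $J$ have $P^{\otimes n}$-probability at most $e^{-nA(J)}$. Both quantities in (7) are therefore at most a polynomial in $n$ times $e^{nR_0}$. This is below $e^{nR_1}$ for large $n$. ∎

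#### 3) Rate conditions

Let $\Psi<R_1<R$. Apply Lemmas 4 and 5 with $\varepsilon=e^{-n(R-R_1)/4}$. The failure probability in Lemma 4 tends to zero. By Markov's inequality, $\hat\mu(\mathcal T^c)$ is exponentially small w.h.p. The resulting repair is a $(2,\lambda_n)$-selection with $\lambda_n=(P^{\otimes n}+\lambda)/2$. This proves part 1. ∎

### B. Achievability Proof of Theorem 2

By (3), we can choose $R_L\ge0$ and $\gamma>0$ such that
$$R_C+R_L>\Psi(X|M,U)+3\gamma,\qquad R_M+R_L+\gamma<I(X;Y).$$
Let $N_L=\lceil e^{nR_L}\rceil$.

#### 1) Random coding scheme

Independently for each $\mathbf m$, draw $\mathbf U(\mathbf m)$ from $\prod_iP_{U|M=m_i}$. Given this sequence, draw independent words $\mathbf X(\mathbf m,c,l)$ from $\prod_iP_{X|M=m_i,U=U_i(\mathbf m)}$, one for each value $c$ of the common randomness and each $l\le N_L$. The provisional encoder chooses $l$ uniformly and sends $\mathbf X(M^n,C,l)$.

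#### 2) Reliable communication

The decoder outputs the unique $\mathbf m$, if there is one, for which some $l$ satisfies
$$P_M^{\otimes n}(\mathbf m)\,\bar P_{Y|X}^{\otimes n}\big(Y^n\,\big|\,\mathbf X(\mathbf m,C,l)\big)>N_Le^{n\gamma}\,P_Y^{\otimes n}(Y^n).$$
The transmitted pair passes this test w.h.p., by the law of large numbers. Given $M^n$, the words of the other messages are independent of $(C,Y^n)$. By Markov's inequality and a union bound, the probability that one of them passes, given $Y^n=\mathbf y$, is at most
$$e^{-n\gamma}\sum_{\mathbf m}\frac{P_M^{\otimes n}(\mathbf m)\,P_{Y|M}^{\otimes n}(\mathbf y|\mathbf m)}{P_Y^{\otimes n}(\mathbf y)}=e^{-n\gamma}.$$

#### 3) Exact coordination

Let $\hat\mu_{\mathbf m}$ be the empirical distribution of all the words of $\mathbf m$. Let $\mu_{\mathbf m}$ be a closest distribution whose output is $\bigotimes_i\bar P_{Z|M=m_i}$. One exists for every $\mathbf m$, because $\bigotimes_iP_{X|M=m_i}$ has this output.

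Split the coordinates into blocks according to the value of $(M_i,U_i(M^n))$. The relative block lengths converge in probability to $P_{MU}$. On the block $(m,u)$, take the kernel of Lemma 5 at rate $\Psi(P_{X|M=m,U=u})+\gamma$. W.h.p. the product of these kernels has size at most $e^{n(\Psi(X|M,U)+2\gamma)}$, and its set $\mathcal T$ has probability tending to one. Lemma 4 with $\varepsilon=1/n$ gives
$$\mathbb E\,\mathbb V(\mu_{M^n},\hat\mu_{M^n})\to0 .$$

The final encoder passes the provisional word through a maximal coupling of $\hat\mu_{\mathbf m}$ and $\mu_{\mathbf m}$. Eve's distribution is then exact for every message and every codebook. The average error probability grows by at most the expectation above. Hence some sequence of codebooks has vanishing error probability. ∎

### C. Achievability Proof of Theorem 3

Put $C_1=(\min_{a\in\mathcal A}P(a))^{-1/2}$, so that $|g|_{(0)}\le C_1|g|_{(1)}$. The three-lines theorem gives
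$$|F(\zeta)|_{(0)}\le C_1^{\operatorname{Re}\zeta}\qquad(F\in\mathcal F). \tag{11}$$
The constant array $1$ belongs to $\mathcal F$, so $0\le\Phi_\theta\le2\log C_1$.

#### 1) A supporting functional

Fix $\theta\in(0,1)$. The closure $\mathcal B_\theta$ of $\{F(\theta):F\in\mathcal F\}$ is the unit ball of the interpolation norm. It is compact, convex, and invariant under multiplying rows by phases.

Let $(t_a)$ be the diagonal, taken positive, of a maximizer of $\sum_aP(a)\log|g(a,a)|$ over $\mathcal B_\theta$. The definition of $\Phi_\theta$ and first-order optimality give
$$\sum_aP(a)\log t_a=\frac{\theta\Phi_\theta}2,\qquad \sum_aP(a)\frac{|g(a,a)|}{t_a}\le1\quad(g\in\mathcal B_\theta). \tag{12}$$

Let $\rho>1$, and apply Lemma 3 to the functional $g\mapsto\sum_aP(a)g(a,a)/t_a$. We obtain linear functionals $G_a(\zeta)$ on $\mathcal L+i\mathcal L$, bounded and analytic in $\zeta$ on the strip, with $G_a(\theta)f=f(a)/t_a$. On each boundary line, the functional $g\mapsto\sum_aP(a)\,G_a(\zeta)g(a,\cdot)$ has the corresponding dual norm at most $\rho$.

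By the Hahn–Banach theorem, at each boundary point we can write $G_a(\zeta)f=\sum_bs(a,b)f(b)$, where
$$\begin{aligned}\sum_{a,b}P(a)|s(a,b)|&\le\rho&&\text{if }\operatorname{Re}\zeta=0,\\ \sum_b\Big(\sum_aP(a)|s(a,b)|^2\Big)^{1/2}&\le\rho&&\text{if }\operatorname{Re}\zeta=1.\end{aligned} \tag{13}$$
Both expressions are multiplicative under tensor products.

#### 2) Bounding the correction at the input

For a linear functional $S$ on $\mathcal L_n+i\mathcal L_n$, let $\|S\|_*=\sup\{|Sf|:\|f\|_\infty\le1\}$. Since $R>\Phi$, we can choose $\theta$ and $R'$ with $\Phi_\theta<R'<R$. Put
$$\tau=e^{n\theta R'/2},\qquad t(\mathbf x)=\prod_it_{x_i},\qquad w=t\,\mathbf 1\{t\le\tau\},\qquad G_{\mathbf x}=\bigotimes_iG_{x_i}.$$
For one codebook, define
$$S(\zeta)=\frac1N\sum_{j=1}^Nw(\mathbf X_j)G_{\mathbf X_j}(\zeta)-\mathbb E\big[w(\mathbf X_1)G_{\mathbf X_1}(\zeta)\big].$$

The triangle inequality and the first bound in (13) give $\mathbb E\|S(\zeta)\|_*\le2\tau\rho^n$ when $\operatorname{Re}\zeta=0$. When $\operatorname{Re}\zeta=1$, represent $S(\zeta)$ by a complex measure on $\mathcal X^n$ using $s^{\otimes n}$. Bound the expected modulus of each of its coordinates by its standard deviation. The second bound in (13) then gives $\mathbb E\|S(\zeta)\|_*\le\tau\rho^nN^{-1/2}$.

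The three-lines theorem for the norm $\mathbb E\|\cdot\|_*$ yields
$$\mathbb E\|S(\theta)\|_*\le2\tau\rho^nN^{-\theta/2}.$$
This is exponentially small when $\rho$ is close to one. The functional $S(\theta)$ is integration against $(\hat\mu-P^{\otimes n})\mathbf 1\{t\le\tau\}$. By (12) and Hoeffding's inequality, $P^{\otimes n}\{t>\tau\}$ is exponentially small as well. So for some $c>0$ and all large $n$,
$$\mathbb E\|\hat\mu-P^{\otimes n}\|_*\le e^{-3cn}.$$

#### 3) Equalizing the outputs

By the real Hahn–Banach theorem and (1), there are signed measures $\nu_k$ with
$$W^n\nu_k=W^n(\hat\mu_k-P^{\otimes n}),\qquad \|\nu_k\|_1\le\|\hat\mu_k-P^{\otimes n}\|_* .$$
Let $\sigma=\sum_k\nu_k^+$ be the sum of their positive parts, and set
$$\mu_k=\frac{\hat\mu_k-\nu_k+\sigma}{1+\|\sigma\|_1}.$$
Each numerator dominates $\hat\mu_k$ and has output $W^n(P^{\otimes n}+\sigma)$. So the $\mu_k$ are distributions with a common output, and $\mathbb V(\mu_k,\hat\mu_k)\le\|\sigma\|_1$. If $K_n\le e^{cn}$, then $\mathbb E\|\sigma\|_1\le e^{-2cn}$. Markov's inequality proves part 1. ∎

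## V. Converse

By (1), two inputs with the same output give the same mean to every $f\in\mathcal L_n$. The converses of Theorems 1 and 3 construct such an $f$ that detects the codebook. We also need the following fact.

**Lemma 6.** *For every $u\ge0$ on $\mathcal X$, there is $h\in\mathcal L$ with $h\ge u$ and $P(h)=\max_{\lambda\in\Lambda(P)}\lambda(u)$. Consequently, if a distribution $\mu$ satisfies $W^n\mu=\bigotimes_iWP_i$, then*
$$\mu(\mathbf x)\le\prod_i\ \max_{\lambda\in\Lambda(P_i)}\lambda(x_i). \tag{14}$$

*Proof.* The first claim is linear programming duality for $\max\{\lambda(u):\lambda\ge0,\ W\lambda=WP\}$. For the second, apply it to $P_i$ and the indicator of $x_i$, obtaining $h_i$. By (1), $\mu(\mathbf x)\le\mu(\bigotimes_ih_i)=\prod_iP_i(h_i)$. ∎

### A. Converse Proof of Theorem 1

#### 1) A test that detects the codebook

Let $R<\Psi$. Take a maximizer $(p,g)$ of (2) with positive diagonal; it has $\|g\|_p=1$. Lemma 6 provides $h\in\mathcal L$ with
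$$P(h)=1,\qquad h(b)\ge\Big(\sum_aP(a)|g(a,b)|^p\Big)^{1/p}.$$
Write $g_n=g^{\otimes n}$ and $h_n=h^{\otimes n}$. Every valid distribution gives $h_n$ mean one.

Choose $\alpha$ with $R/p<\alpha<\Psi/p$, and let $\mathcal G=\{\mathbf x\in\mathcal A^n:g_n(\mathbf x,\mathbf x)\ge e^{n\alpha}\}$. By Hoeffding's inequality, there is $\gamma>0$ such that, for large $n$,
$$P^{\otimes n}(\mathcal G^c)\le e^{-\gamma n},\qquad N^{1/p}e^{-n\alpha}\le e^{-\gamma n}.$$
Define
$$\phi(\mathbf x,\mathbf x')=\mathbf 1_{\mathcal G}(\mathbf x)\frac{g_n(\mathbf x,\mathbf x')}{g_n(\mathbf x,\mathbf x)},\qquad f=\sum_{j=1}^N\big(\phi(\mathbf X_j,\cdot)-\mathbb E\,\phi(\mathbf X_j,\cdot)\big).$$
Then $f\in\mathcal L_n$, and for every $\mathbf x'$,
$$N\,\mathbb E|\phi(\mathbf X_1,\mathbf x')|^p\le\big(e^{-\gamma n}h_n(\mathbf x')\big)^p. \tag{15}$$
Symmetrization, the inequality between $\ell_2$ and $\ell_p$ norms, and Jensen's inequality give
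$$\mathbb E|f(\mathbf x')|\le2\,\mathbb E\Big(\sum_j\phi(\mathbf X_j,\mathbf x')^2\Big)^{1/2}\le2e^{-\gamma n}h_n(\mathbf x').$$

Now evaluate $f$ at the codeword $\mathbf X_j$. Its own term contributes $\mathbf 1_{\mathcal G}(\mathbf X_j)$, minus a centering term whose mean modulus is at most $e^{-\gamma n}$. The other codewords are independent of $\mathbf X_j$, so the last display applies to their sum. Therefore, for every fixed valid $\lambda_n$,
$$\mathbb E\,\lambda_n(|f|)\le2e^{-\gamma n},\qquad \mathbb E\,\hat\mu(|f-1|)\le4e^{-\gamma n}. \tag{16}$$

#### 2) Repairs by selection

Let $\mu$ be a $(\beta_n,\lambda_n)$-selection. By (1), $\mu(f^+)=\lambda_n(f)+\mu(f^-)$. We use the pointwise bounds $1\le f^++|f-1|$ and $f^-\le\min\{|f|,|f-1|\}$ to get
$$\begin{aligned}1-\mathbb V(\mu,\hat\mu)&=\sum_{\mathbf x}\min\{\mu(\mathbf x),\hat\mu(\mathbf x)\}\le\mu(f^+)+\hat\mu(|f-1|)\\&\le(1+\beta_n)\big(\lambda_n(|f|)+\hat\mu(|f-1|)\big).\end{aligned}$$
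The last expression does not depend on $\mu$. By (16) and Markov's inequality, it is at most $e^{-\gamma n/2}$ w.h.p. This proves part 2.

#### 3) Arbitrary repairs

Under the hypothesis of part 3, we can choose $g$ so that $|\phi|\le1$. Then $\phi^2\le|\phi|^p$, so the right side of (15) bounds the variance of $f(\mathbf x')$. Fix $C_2\ge2$ with $\gamma C_2/4>\log|\mathcal X|$, and apply Lemma 1 with $s=2$.

- If $h_n(\mathbf x')\le e^{\gamma n/2}$, the variance is at most $e^{-\gamma n/2}$. Bennett's bound gives $\mathbb P\{|f(\mathbf x')|>C_2\}\le2e^{-\gamma nC_2/4}$.
- Otherwise, put $t=e^{-\gamma n/4}h_n(\mathbf x')\ge e^{\gamma n/4}$. The variance is at most $e^{-\gamma n/2}t^2$. Bernstein's bound gives $\mathbb P\{|f(\mathbf x')|>t\}\le2\exp(-e^{\gamma n/4}/4)$.

By a union bound, w.h.p. $|f|\le C_2+e^{-\gamma n/4}h_n$ everywhere. On this event, every valid $\mu$ satisfies
$$\hat\mu(f)-P^{\otimes n}(f)=\hat\mu(f)-\mu(f)\le2C_2\,\mathbb V(\mu,\hat\mu)+e^{-\gamma n/4}\big(\hat\mu(h_n)+1\big).$$
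The left side tends to one in probability, by (16). The last term tends to zero in probability, because $\mathbb E\hat\mu(h_n)=1$. So w.h.p. every repair costs at least $1/(3C_2)$. ∎

### B. Converse Proof of Theorem 3

#### 1) The limit at the boundary of the strip

We first show that $\Phi_\theta\to\Phi$ as $\theta\to0$. Let $\theta'<\theta$ and $F\in\mathcal F$. Rotate the rows so that the diagonal of $F(\theta')$ is nonnegative, and take $(t_a)$ from (12). Consider
$$\zeta\mapsto\sum_aP(a)\,F(\zeta)(a,a)\,t_a^{-\zeta/\theta}.$$
This function has modulus at most one on $\operatorname{Re}\zeta=0$. The same holds on $\operatorname{Re}\zeta=\theta$ by (12), since $\mathcal F$ is invariant under vertical translation. So its value at $\theta'$ is at most one. Jensen's inequality then gives $\Phi_{\theta'}\le\Phi_\theta$, which proves the claim.

For $n\ge2$, choose $F_n\in\mathcal F$ whose diagonal at $1/n$ is positive and satisfies
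$$n\sum_aP(a)\log F_n(1/n)(a,a)\ge\frac\Phi2-\frac1n. \tag{17}$$
For $0\le\operatorname{Re}\zeta\le n$, define
$$H_n(\zeta;\mathbf x,\mathbf x')=e^{-\zeta\Phi/2}\prod_{i=1}^nF_n(\zeta/n)(x_i,x_i').$$

**Lemma 7.** *Along any sequence of words $\mathbf x\in\mathcal A^n$ whose types tend to $P$, we have $H_n(\zeta;\mathbf x,\mathbf x)\to1$ for every $\zeta$ with $\operatorname{Re}\zeta>0$.*

*Proof.* Put $s=\operatorname{Re}\zeta$ and $\ell_a(\zeta)=n\log|F_n(\zeta/n)(a,a)|$. By (11) and (5), for $n>s$,
$$\ell_a(\zeta)\le s\log C_1,\qquad \sum_aP(a)\ell_a(\zeta)\le\frac{s\,\Phi_{s/n}}2 .$$
The first bound shows that the functions $H_n(\cdot\,;\mathbf x,\mathbf x)$ are locally uniformly bounded.

Write the type of $\mathbf x$ as $(1-\varepsilon_n)P+\varepsilon_nP_n'$, with $P_n'$ a distribution and $\varepsilon_n\to0$. Since $\Phi_{s/n}\to\Phi$, the two bounds give $\limsup_n|H_n(\zeta;\mathbf x,\mathbf x)|\le1$.

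The numbers $\ell_a(1)$ are bounded above, and by (17) also below. Hence (17) gives $\liminf_nH_n(1;\mathbf x,\mathbf x)\ge1$.

By Montel's theorem, every subsequence has a locally uniformly convergent subsequence. Its limit has modulus at most one on the half-plane and equals one at $\zeta=1$. By the maximum principle, the limit is constant. ∎

#### 2) A bounded test with small variance

Choose $\gamma>0$ with $R<\Phi-3\gamma$, and define the entire function
$$k(\zeta)=c_\gamma\Big(\frac{\sinh(\gamma(\zeta-1)/2)}{\zeta-1}\Big)^2 .$$
On the line $\zeta=1+it$ it is a Fejér kernel in $t$. We choose $c_\gamma$ to make it a probability density. Put
$$\phi(\mathbf x,\mathbf x')=\operatorname{Re}\int_{\mathbb R}H_n(1+it;\mathbf x,\mathbf x')\,k(1+it)\,dt .$$
Then $\phi(\mathbf x,\cdot)\in\mathcal L_n$, and $|\phi|\le C_1$ by (11). For $\mathbf X\sim P^{\otimes n}$, Lemma 7 and dominated convergence give
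$$\mathbb E\,|\phi(\mathbf X,\mathbf X)-1|\to0. \tag{18}$$

For $\operatorname{Re}\zeta\ge1$ we have $|k(\zeta)|\le c_\gamma e^{\gamma\operatorname{Re}\zeta}/|\zeta-1|^2$. So the contour can be moved to $\operatorname{Re}\zeta=n$. On that line, the definition of $\mathcal F$ gives $\mathbb E|H_n(\zeta;\mathbf X,\mathbf x')|^2\le e^{-n\Phi}$. By Minkowski's inequality, for every $\mathbf x'$ and all large $n$,
$$\mathbb E\,\phi(\mathbf X,\mathbf x')^2\le(\pi c_\gamma)^2e^{-n(\Phi-2\gamma)}\le\frac{e^{-\gamma n}}N. \tag{19}$$

#### 3) Separating two codebooks

Let $(\mathbf X_j)$ and $(\mathbf X_j')$ be the first two codebooks, and put
$$f=\sum_j\big(\phi(\mathbf X_j,\cdot)-\phi(\mathbf X_j',\cdot)\big)\in\mathcal L_n .$$
Each $f(\mathbf x')$ is a sum of independent centered terms bounded by $2C_1$, with total variance at most $2e^{-\gamma n}$. Fix $C_3\ge e$ with $\gamma C_3/(2C_1)>\log|\mathcal X|$. Bennett's inequality and a union bound give $\|f\|_\infty\le C_3$ w.h.p.

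By (19), the difference $f(\mathbf X_j)-\phi(\mathbf X_j,\mathbf X_j)$ has second moment $O(e^{-\gamma n})$. Together with (18), this gives $\hat\mu_1(f)\to1$ in probability. In the same way, $\hat\mu_2(f)\to-1$.

If $W^n\mu_1=W^n\mu_2$, then $\mu_1(f)=\mu_2(f)$. On the event $\|f\|_\infty\le C_3$, it follows that
$$\hat\mu_1(f)-\hat\mu_2(f)\le2C_3\big(\mathbb V(\mu_1,\hat\mu_1)+\mathbb V(\mu_2,\hat\mu_2)\big).$$
Hence $\delta_n\ge1/(3C_3)$ w.h.p. ∎

### C. Proof of Proposition 1

*Part 1.* Since $\lambda^*(a)W_a\le WP$ pointwise, we have $I(X;Z)\le\Gamma$.

Apply Lemma 6 to the indicator of $a$, obtaining $h_a$. The array $g(a,\cdot)=h_a/\lambda^*(a)$ has $\|g\|_1=1$ and $g(a,a)\ge1/\lambda^*(a)$. So $\Gamma\le\Psi$.

For any array with $\|g\|_p\le1$, take $\lambda=P$, drop the off-diagonal entries, and apply Jensen's inequality:
$$1\ge\sum_aP(a)^{1+1/p}|g(a,a)|\ge\exp\sum_aP(a)\log\big(P(a)^{1/p}|g(a,a)|\big). \tag{20}$$
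Thus $\Psi\le H(P)$.

If $\Psi<R<\Phi$, Theorem 1 would repair two codebooks to the same output at vanishing cost, contradicting Theorem 3. So $\Phi\le\Psi$.

Finally, let $R<R'<\Gamma$. W.h.p., all but a vanishing fraction of the codewords satisfy $\prod_i\lambda^*(x_i)\le e^{-nR'}$. By (14), these codewords have total mass at most $Ne^{-nR'}$ under any valid $\mu$. So the least cost tends to one.

*An upper bound for parts 2 and 3.* Suppose $\lambda\in\Lambda(P)$, a function $d(a,b)$ and numbers $D_a>0$ satisfy, for $a\in\mathcal A$ and $b$ in the support of $\lambda$,
$$W_a=\sum_{b'}\lambda(b')d(a,b')W_{b'},\qquad |d(a,b)|\le D_a,\qquad \sum_{a'}P(a')\frac{d(a',b)^2}{D_{a'}}\le1 .$$
Then every array satisfies $g(a,a)=\sum_b\lambda(b)d(a,b)g(a,b)$. Let $p'\ge2$ be the exponent conjugate to $p$. For each $b$, the function $a\mapsto d(a,b)D_a^{-1/p}$ has norm at most one in $L^{p'}(P)$. Hölder's inequality gives $\sum_aP(a)|g(a,a)|D_a^{-1/p}\le\|g\|_p$. By Jensen's inequality,
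$$\Psi(P)\le\sum_aP(a)\log D_a. \tag{21}$$

*Part 2.* Choose one input $e$ for each vertex of the simplex. Let $\kappa_e(b)\ge0$ be the barycentric coordinates of $W_b$; these functions of $b$ lie in $\mathcal L$. Put $\lambda(e)=P(\kappa_e)$, and discard the vertices with $\lambda(e)=0$. Set $d(a,e)=\kappa_e(a)/\lambda(e)$ and $D_a=\max_ed(a,e)$.

The conditions for (21) hold because $\sum_aP(a)d(a,e)=1$. Every $\lambda'\in\Lambda(P)$ satisfies $\lambda'(a)\kappa_e(a)\le\lambda'(\kappa_e)=\lambda(e)$. Hence $D_a\le1/\lambda^*(a)$, and $\Psi\le\Gamma$.

*Part 3.* Let $K(a,b)$ be the reproducing kernel of $\mathcal L$ in $L^2(P)$. By transitivity, $K(a,a)=r$ for all $a$. Hence $|K|\le r$ and $\sum_aP(a)K(a,b)^2=r$.

Taking $\lambda=P$, $d=K$ and $D_a=r$ in (21) gives $\Psi\le\log r$. The array $K/\sqrt r$ attains this value at $p=2$ and satisfies the condition of Theorem 1. The map $F(\zeta)=r^{\zeta/2-1}K$ lies in $\mathcal F$, so $\Phi\ge\log r$.

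*Part 4.* The functions $\kappa_a$ form a basis of $\mathcal L$. If $\sum_a\kappa_a(b)^2\le1$ for all $b$, then $g(a,b)=P(a)^{-1/2}\kappa_a(b)$ attains $H(P)$ at $p=2$.

Conversely, suppose $\Psi=H(P)$. A maximizer then gives equality throughout (20). So its off-diagonal entries in $\mathcal A\times\mathcal A$ vanish, and $|g(a,a)|=P(a)^{-1/p}$. This forces $|g(a,b)|=P(a)^{-1/p}|\kappa_a(b)|$ for all $b$.

Fix $b\notin\mathcal A$ and a small $t>0$. The distribution with mass $t$ at $b$ and mass $P(a)-t\kappa_a(b)$ at each $a\in\mathcal A$ belongs to $\Lambda(P)$. Therefore
$$1\ge\|g\|_p\ge1-t+t\Big(\sum_a|\kappa_a(b)|^p\Big)^{1/p}.$$
Since $p\le2$, this implies $\sum_a\kappa_a(b)^2\le1$. ∎

### D. Converse Proof of Proposition 2

Achievability follows from Theorem 2 with constant $U$ and part 2 of Proposition 1.

For the converse, take a sequence of codes as in Definition 1. Let $T$ be an independent uniform time index, and put $(M,X)=(M_T,X_T)$. Exact coordination gives $P_{Z|M}=\bar P_{Z|M}$.

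#### 1) Rate of common randomness

By (14), $H(X^n|M^n)\ge n\Gamma(X|M)$. Fano's inequality gives $H(M^n|X^n)\le H(C)+o(n)$. Hence
$$nR_M+n\Gamma(X|M)\le H(M^n,X^n)\le nH(X)+nR_C+o(n).$$

#### 2) Rate of the message

Again by Fano's inequality, $nR_M\le I(M^n;X^n|C)+o(n)\le nH(X)+o(n)$.

The distributions $P_{X|M}$ that produce the target form a compact set, on which $\Gamma(X|M)$ is linear. Passing to a convergent subsequence completes the proof. ∎
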